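# Rounds and Deployments for Fair Participation: Tight Bounds under Smooth Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Raab et al. (2024) minimize loss subject to a bound on the variance of group participation rates, using a sequential method with an asymptotic guarantee. We determine how fast any method can be in their model. We assume smooth participation curves, exact first-order observations, and a disparity whose slope is at least $\sigma$ at every unfair policy. Our bounds are worst-case over the number of groups and tight up to absolute constants. First, suppose the firm knows its set of achievable losses and computation is free. Then $T$ deployments in $R\ge2$ rounds reach a fair, $\delta$-stationary policy if and only if $RT\gtrsim(\sigma\delta)^{-2}$, so the optimal number of deployments is $\Theta(1/(\sigma\delta))$. Next, suppose the firm accesses this set only by solving convex programs over it, as the method of Raab et al. does. Then $\Theta(\sigma^{-2}+\sigma^{-1}\delta^{-2})$ deployments are necessary and sufficient, even when the number of programs is exponential in the number of groups. Finally, both rates in $\delta$ persist for concave participation curves.

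## Introduction

A firm learns how users react to a policy by deploying it. Each deployment exposes people to a policy that may be unfair, and each round of deployments takes time while the population responds. The value of a guarantee of eventual fairness depends on how many deployments and rounds it requires.

We study this question in the **fair participation** model of Raab et al. (2024). The firm selects a vector $\ell$ of losses for $k$ groups from a convex set $\mathcal A$. Group $g$ then participates at rate $\rho_g=f_g(\ell_g)$, where $f_g$ is decreasing and unknown. The firm's problem is

$$
\begin{aligned}
\underset{\ell\in\mathcal A}{\text{minimize}}\quad&\mathcal L(\ell):=\frac1k\sum_{g}\ell_gf_g(\ell_g)\\
\text{subject to}\quad&\mathcal H(\ell):=\operatorname{Var}_g[f_g(\ell_g)]-\varepsilon\le0 .
\end{aligned}\tag{1}
$$

Raab et al. propose Constrained Projected Gradient (CPG) and give a convergence theorem without a rate. As in their proof sketch, we read local optimality in the first-order sense.

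CPG treats Problem 1 as a generic smooth program, but the problem has more structure. Each group reacts only to its own loss, so an observation of one group carries over to every policy that gives it a similar loss. For example, a video platform serving thousands of language communities learns one point on thousands of participation curves from a single trial.

We determine what this structure is worth. Let the curves be smooth, and let $\sigma$ be a lower bound on the slope of $\mathcal H$ at unfair policies. The optimal numbers of deployments, in the worst case over $k$, are as follows.

| Access to $\mathcal A$ | Any fair policy | Fair, $\delta$-stationary policy |
|---|---|---|
| Known, unlimited computation (Theorem 1) | $\Theta(\sigma^{-1})$ | $\Theta(\sigma^{-1}\delta^{-1})$ |
| Through convex programs (Theorem 2) | $\Theta(\sigma^{-2})$ | $\Theta(\sigma^{-2}+\sigma^{-1}\delta^{-2})$ |

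The usual $\delta^{-2}$ rate of gradient methods can thus be improved to $\delta^{-1}$ for any number of groups, and no further. Theorem 1 also gives the full trade-off between rounds and deployments. Theorem 2 shows that the improvement is unavailable to every method that accesses $\mathcal A$ as CPG does.

The lower bounds are the main contribution. They hold for randomized algorithms that observe derivatives of all orders. The hard instances satisfy Assumptions 1–6 of Raab et al., with their scale factor $\alpha\le\sigma^2/4$.

## Related Work

Hashimoto et al. (2018) and Zhang et al. (2019) show how participation dynamics amplify disparity. Raab et al. (2024) treat the problem as constrained performative prediction (Perdomo et al. 2020). For unconstrained performative problems, Jagadeesan, Zrnic, and Mendler-Dünner (2022) give regret bounds governed by a zooming dimension. Farina and Perdomo (2026) find performatively stable mixtures with a number of deployments nearly linear in the dimension, and prove a nearly matching lower bound at high accuracy. Stability is a different goal from ours. We know of no published deployment lower bound for Problem 1.

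Finding a $\delta$-stationary point of a general smooth function in high dimension takes $\Omega(\delta^{-2})$ queries (Carmon et al. 2020). It takes as many rounds even with polynomially many queries per round (Zhou et al. 2025). Those hard functions are not separable, and Theorem 1 shows that their conclusion fails for Problem 1. A recent preprint (arXiv:2612.32206) proves that deterministic algorithms need $\Omega(\delta^{-2})$ projections onto an unknown convex set, even for a known objective. Theorem 2 allows exponentially many projections and bounds the number of objective evaluations.

Our algorithm samples first and descends afterwards, an idea due to Aldous (1983) and applied to stationary points by Vavasis (1993). The resulting speedups, and those of later methods (Bubeck and Mikulincer 2020; Hollender and Zampetakis 2023), disappear as the dimension grows. Ours does not. We choose the samples by farthest-first traversal (Gonzalez 1985) and analyze them with an interval potential of the kind used by Kimber and Long (1995). The local steps are standard projected-gradient and exact-penalty steps (Cartis, Gould, and Toint 2011; Drusvyatskiy and Paquette 2019).

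Hidden paths are a classical source of lower bounds for local search, including search in rounds (Brânzei and Li 2022). Our first construction uses additive secret sharing to hide a path in a separable function. Our second adapts the decreasing offsets of Nemirovski (1994) and the shielding idea of Bubeck et al. (2019) to the feasible set.

## Setting

On each space $\mathbb R^n$ we use the averaged inner product $\langle a,b\rangle=\frac1n\sum_ia_ib_i$. The norm $\|\cdot\|$ and all gradients refer to it, so duplicating every group changes nothing. Our loss is that of Raab et al. divided by $k$. We write $a\cdot b$ and $|a|$ for the ordinary dot product and Euclidean norm.

### Fair Participation

**Assumption 1 (Losses and Participation Rates).** *The set $\mathcal A\subseteq[-1,0]^k$ is nonempty, compact and convex, and $\varepsilon\ge0$. Each $f_g:[-1,0]\to[0,1]$ has $f_g(0)=0$ and $-1\le f_g'<0$, and $f'_g$ is $1$-Lipschitz.*

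Coordinatewise, $\nabla\mathcal L=f+\ell f'$ and $\nabla\mathcal H=2(\rho-\bar\rho)f'$, where $\bar\rho$ is the mean rate. Both gradients are $4$-Lipschitz, with $\|\nabla\mathcal L\|\le2$ and $\|\nabla\mathcal H\|\le1$. The loss lies in $[-1,0]$ and the variance in $[0,1/4]$. Since $\nabla\mathcal H=0$ forces equal rates, $\mathcal H$ is invex.

**Assumption 2 (Deployments).** *Deploying $\ell\in\mathcal A$ reveals $f_g(\ell_g)$ and $f_g'(\ell_g)$ for every $g$. A request outside $\mathcal A$ is refused.*

Our lower bounds allow a deployment to reveal all derivatives of each $f_g$ at $\ell_g$.

Define the **slope** of a vector $v$ at $\ell\in\mathcal A$ by

$$S(v,\ell):=\min\{s\ge0:\ \langle v,\ell-y\rangle\le s\|\ell-y\|\text{ for all }y\in\mathcal A\}.$$

It is subadditive and positively homogeneous in $v$, and $S(v,\ell)\le\|v\|$. A policy is **fair** if $\mathcal H(\ell)\le0$.

**Assumption 3 (Quantitative Invexity).** *For a known $\sigma\in(0,1]$, every unfair $\ell\in\mathcal A$ has $S(\nabla\mathcal H(\ell),\ell)\ge\sigma$.*

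A minimizer of $\mathcal H$ has slope zero, so a fair policy exists.

**Definition 1 (Fair Stationary Policy).** *For $\delta\in(0,1]$, a $\delta$-solution is a fair $\ell\in\mathcal A$ for which some $\lambda\ge0$ satisfies*

$$S\big(\nabla\mathcal L(\ell)+\lambda\nabla\mathcal H(\ell),\ell\big)\le\delta,\qquad\lambda|\mathcal H(\ell)|\le\delta .$$

An **$(R,T)$-algorithm**, with $1\le R\le T$, makes at most $T$ deployments in at most $R$ rounds and then outputs a policy. It chooses all the policies of a round before seeing any of their responses. It may be randomized, and it knows $k,\varepsilon,\sigma,\delta$. We consider two forms of access to $\mathcal A$.

- In the **explicit model**, the algorithm knows $\mathcal A$.
- In the **oracle model**, it may make $Q$ *calls*, adaptively and at any time between rounds. A call names a lower semicontinuous convex function $F:\mathbb R^k\to\mathbb R\cup\{\infty\}$. It returns the least-norm minimizer of $F$ on $\mathcal A$, or reports that $F=\infty$ there.

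Calls include weighted retraining, projection and membership tests. Computation is otherwise unrestricted in both models.

### Standard Approaches

A step of CPG uses one deployment and one call:

$$
\ell^{+}=\arg\min_{y\in\mathcal A}\ \langle\nabla\mathcal L(\ell),y\rangle+\tfrac1{2\eta}\|y-\ell\|^2\quad\text{subject to}\quad\langle\nabla\mathcal H(\ell),\ell-y\rangle\ge\alpha\mathcal H(\ell).\tag{CPG}
$$

Our upper bounds use two related steps of the same cost. We do not prove an upper bound for CPG itself.

**Lemma 1 (Restoration Step).** *Under Assumptions 1 and 3, let $\ell\in\mathcal A$, and let $\ell^+$ be the projection of $\ell-\nabla\mathcal H(\ell)/4$ onto $\mathcal A$. Then $\mathcal H(\ell^+)\le\mathcal H(\ell)$. If $\ell^+$ is unfair, the decrease is at least $\sigma^2/32$. Moreover, the CPG subproblem at $\ell$ is feasible whenever $0<\alpha\le\sigma^2/4$.*

*Proof.* Put $d=\ell^+-\ell$ and $G=-\langle\nabla\mathcal H(\ell),d\rangle$. Optimality of the projection gives $S(\nabla\mathcal H(\ell)+4d,\ell^+)=0$. Hence $G\ge4\|d\|^2$ and $S(\nabla\mathcal H(\ell^+),\ell^+)\le8\|d\|$. By smoothness,

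$$G/2\le\mathcal H(\ell)-\mathcal H(\ell^+)\le3G/2.$$

If $\ell^+$ is unfair, then $\|d\|\ge\sigma/8$, so $G\ge\sigma^2/16\ge\sigma^2\mathcal H(\ell)/4$. If $\ell^+$ is fair, then $G\ge\max\{0,\frac23\mathcal H(\ell)\}$. In both cases $y=\ell^+$ is feasible for CPG. □

Assumption 3 therefore implies the feasibility assumption of Raab et al. at every policy.

The second step moves the constraint into the objective. Set

$$\Lambda=4/\sigma,\qquad B=4(1+\Lambda)\le20/\sigma,\qquad\zeta=\delta/(3B),\qquad P=\mathcal L+\Lambda(\mathcal H+2\zeta^2)_+ .$$

**Lemma 2 (Penalty Step).** *Under Assumptions 1 and 3, let $\ell\in\mathcal A$, and let $\ell^+=\ell+d\in\mathcal A$ minimize*

$$\langle\nabla\mathcal L(\ell),d\rangle+\Lambda\big(\mathcal H(\ell)+2\zeta^2+\langle\nabla\mathcal H(\ell),d\rangle\big)_++B\|d\|^2 .$$

*If $\|d\|\le\zeta$, then $\ell^+$ is a $\delta$-solution. Otherwise $P(\ell^+)\le P(\ell)-\sigma\delta^2/360$.*

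*Proof.* Linearizing $\mathcal L$ and $\mathcal H$ changes $P$ by at most $\frac B2\|d\|^2$. Comparing with $d=0$ gives $P(\ell^+)\le P(\ell)-\frac B2\|d\|^2$, which proves the second claim.

Suppose $\|d\|\le\zeta$, and let $h$ be the expression inside $(\cdot)_+$ at the minimizer. Then $\mathcal H(\ell^+)\le h\le\mathcal H(\ell^+)+4\zeta^2$. Optimality supplies $\lambda\in[0,\Lambda]$, equal to $\Lambda$ if $h>0$ and to $0$ if $h<0$, with

$$S(\nabla\mathcal L(\ell)+\lambda\nabla\mathcal H(\ell)+2Bd,\ \ell^+)=0.$$

Thus $S(\nabla\mathcal L(\ell^+)+\lambda\nabla\mathcal H(\ell^+),\ell^+)\le3B\zeta=\delta$.

If $\ell^+$ were unfair, we would have $\lambda=\Lambda$ and $S(\nabla\mathcal H(\ell^+),\ell^+)\le(2+\delta)/\Lambda<\sigma$, a contradiction. Finally, $\lambda>0$ implies $h\ge0$, so $\lambda|\mathcal H(\ell^+)|\le4\Lambda\zeta^2\le\delta$. □

## Algorithms and Optimal Rates

In both theorems, $c,C>0$ are absolute constants, $\sigma,\delta\in(0,c]$, and instances satisfy Assumptions 1–3. We call a task *impossible* for a class of algorithms if each of them fails with probability at least $3/4$ on some instance.

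**Theorem 1 (Explicit Model).**

*(a) For $(R,T)$-algorithms, finding a fair policy is impossible if $RT\le c/\sigma^2$. Finding a $\delta$-solution is impossible if $RT\le c/(\sigma\delta)^2$. The hard instances have $\mathrm{poly}(1/\sigma,1/\delta)$ groups.*

*(b) For every $k$ and $R\ge2$, a deterministic $(R,T)$-algorithm finds a fair policy if $RT\ge C/\sigma^2$, and a $\delta$-solution if $RT\ge C/(\sigma\delta)^2$.*

**Theorem 2 (Oracle Model).**

*(a) Let $T$ and $Q\ge1$ be arbitrary. For $(R,T)$-algorithms with $Q$ calls, finding a fair policy is impossible if $R\le c/\sigma^2$. Finding a $\delta$-solution is impossible if $R\le c(\sigma^{-2}+\sigma^{-1}\delta^{-2})$. The hard instances have at most $\mathrm{poly}(T,1/\sigma,1/\delta)\log(2Q)$ groups.*

*(b) For every $k$, a deterministic algorithm finds a fair policy with $C/\sigma^2$ deployments and calls, and a $\delta$-solution with $C(\sigma^{-2}+\sigma^{-1}\delta^{-2})$ deployments and calls.*

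We prove the upper bounds here and the lower bounds in *Hard Instances*.

*Proof of Theorem 2(b).* Obtain a point of $\mathcal A$ with one call. By Lemma 1, $\lfloor8/\sigma^2\rfloor+1$ restoration steps reach a fair policy. At that policy $P\le1$, while $P\ge-1$ everywhere. By Lemma 2, at most $720/(\sigma\delta^2)+1$ penalty steps then produce a $\delta$-solution. □

To do better in the explicit model, we spend the first round on a survey of $\mathcal A$.

**Lemma 3 (Survey).** *Under Assumptions 1 and 2, in the explicit model, one round of $m$ deployments yields policies $\ell,\ell'\in\mathcal A$ with*

$$\mathcal H(\ell)\le\min_{\mathcal A}\mathcal H+6/m,\qquad P(\ell')\le\min_{\mathcal A}P+28/(\sigma m).$$

*Proof.* Take any $y^1\in\mathcal A$, and let $y^{t+1}$ attain

$$e_t=\max_{y\in\mathcal A}\frac1k\sum_g\min_{i\le t}(y_g-y^i_g)^2 .$$

These points depend only on $\mathcal A$. The numbers $y_g^1,\dots,y_g^t$ cut $[-2,1]$ into pieces. Let $V_t$ be the sum of their squared lengths, averaged over $g$. Then $V_1\le5$.

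Splitting a piece into lengths $a,b$ lowers the sum by $2ab\ge2\min(a,b)^2$. The endpoints $-2$ and $1$ are never closer to a point of $[-1,0]$ than $y_g^1$ is. Hence $V_{t+1}\le V_t-2e_t$. Since $e_t$ is nonincreasing, $e_m\le5/(2m)$.

Deploy $y^1,\dots,y^m$. Estimate each $f_g$ by its tangent at the nearest $y_g^i$, clipped to $[0,1]$. At every policy in $\mathcal A$, the mean absolute error is at most $e_m/2\le5/(4m)$. The resulting estimates of $\mathcal L$, $\mathcal H$ and $P$ have uniform errors at most $5/(4m)$, $5/(2m)$ and $3\Lambda/m$. Minimize the last two estimates to within $1/m$. □

*Proof of Theorem 1(b).* Survey with $m=\lceil T/2\rceil$, and then take up to $n=\lfloor R/2\rfloor$ local steps. This respects both budgets, and $nm\ge RT/6$.

If $n$ restoration steps from $\ell$ end at an unfair policy, then $n\sigma^2/32\le6/m$. If none of $n$ penalty steps from $\ell'$ has length at most $\zeta$, then $n\sigma\delta^2/360\le28/(\sigma m)$. For large $C$, the respective hypotheses exclude these inequalities. □

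## Hard Instances

We first reduce both theorems to a search problem for separable functions. We then construct one hard family for each model.

### From Separable Functions to Participation

Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1/8]$ and $\psi'=1$ on $[1/4,\infty)$. Then $0\le\psi'\le1$ and $\psi(t)\ge t-1/4$, and $0\le\psi\le1$ on $[-1,1]$.

A **landscape** consists of a compact convex set $X\subseteq[-1,1]^K$ and a set $J\subseteq[K]$. Its objective is

$$\Phi(x)=-\frac1K\sum_{j\in J}\psi(x_j).$$

We say that $x$ **probes** coordinate $j$ if $x_j\ge1/8$. Let $u(x)$ have entries $\psi'(x_j)$ on $J$ and zero elsewhere, so that

$$\langle\nabla\Phi(x),x-y\rangle=u(x)\cdot(y-x)/K.\tag{2}$$

**Definition 2.** *Given $N$ and $M$, call $x\in X$ deep if $\Phi(x)\le-1/(128M)$. An $(N,M)$-landscape is one in which $|\Phi|\le1/M$ on $X$, and $\nabla\Phi(x)$ has slope at least $2^{-11}/\sqrt{NM}$, relative to $X$, at every $x$ that is not deep.*

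An instance **presents** a landscape if the following hold.

- $\mathcal A=\Gamma(X\times[0,1])$ for an affine map $\Gamma(x,z)$ whose value determines $x$.
- The response to a deployment is a function of the policy and of the set of probed coordinates that lie in $J$.
- This function, $\Gamma$ and $\varepsilon$ do not depend on $X$ or $J$.

**Lemma 4 (Embedding).** *There are absolute constants $\kappa_1,\kappa_2\in(0,1)$ such that, for all $\tau,b\in[0,1]$, every landscape is presented by an instance with $12K$ groups that satisfies Assumption 1 and has*

$$\mathcal L=\mathrm{const}+\kappa_1z,\qquad\mathcal H=\kappa_2(\Phi(x)-\tau z+b),$$

$$\|\Gamma(x,z)-\Gamma(x',z')\|\le\|x-x'\|+|z-z'|.$$

*Proof.* Given smooth functions $\omega,\phi$ and a small $\kappa\ge0$, define for $t\in[-1,1]$

$$\xi=\frac{3+t}{16},\qquad w=\frac{1+\kappa\omega(t)}{128\,\xi},\qquad h=\sqrt{\tfrac1{16}-w^2+\kappa\phi(t)} .$$

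A *gadget* of type $(\omega,\phi)$ has four groups. Two have loss $-\frac12-\xi$ and rates $\frac12-w\pm h$. The other two have loss $-\frac12+\xi$ and rates $\frac12+w\pm h$. Averaging over the four groups gives

$$\overline{\rho}=\tfrac12,\qquad\overline{(\rho-\tfrac12)^2}=\tfrac1{16}+\kappa\phi(t),\qquad\overline{\ell\rho}=-\tfrac14+\tfrac{1+\kappa\omega(t)}{128}.\tag{3}$$

At $\kappa=0$ we have $w'<0$ and $|h'|=(w/h)|w'|<|w'|$. Each rate is therefore positive and has negative derivative with respect to its own group's loss.

We need only the four types $(0,0)$, $(0,-\psi)$, $(t,0)$ and $(0,-t)$. Fix $\kappa\in(0,1/16)$ so that positivity and monotonicity hold for these types on a slightly larger interval of $t$. This defines finitely many curves on closed subintervals of $(-1,0)$. Extend each to a $C^\infty$ function on $[-1,0]$ with negative derivative and value zero at zero. Multiply all of them by one constant $\vartheta\le1$ so that Assumption 1 holds.

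The instance consists of $3K$ gadgets:

- one with $t=x_j$ for each $j$, of type $(0,-\psi)$ if $j\in J$ and of type $(0,0)$ otherwise;
- $K$ of type $(t,0)$ with $t=z$;
- $K$ of type $(0,-t)$ with $t=\tau z$.

Equation (3) gives the stated formulas, with $\kappa_1=\vartheta\kappa/384$, $\kappa_2=\vartheta^2\kappa/3$ and $\varepsilon=\vartheta^2/16-\kappa_2b>0$. Each loss changes at rate $1/16$ in $t$, which gives the distance bound. The types $(0,0)$ and $(0,-\psi)$ coincide near every $t<1/8$, so the instance presents the landscape. □

**Lemma 5 (Reduction).** *Let $c_1=(2^{-11}\kappa_1\kappa_2/3)^2$, $\sigma\le\kappa_2$ and $\delta\le\kappa_1/2$. In each case below, the $(N,M)$-landscapes have a presentation satisfying Assumptions 1 and 3 with the stated property.*

*(a) If $NM\le c_1/\sigma^2$: every fair policy has deep $x$.*

*(b) If $M\ge4/\sigma$ and $NM\le c_1/(\sigma\delta)^2$: every $\delta$-solution has deep $x$.*

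*Proof.* For (a), take $\tau=0$ and $b=1/(128M)$. A policy is fair exactly when $x$ is deep. At other policies, $\nabla\mathcal H$ has slope at least $2^{-11}\kappa_2/\sqrt{NM}\ge\sigma$.

For (b), take $\tau=\sigma/\kappa_2$ and $b=\tau/2$. Then $-\tau/4\le\Phi\le0$. An unfair policy has $z<1/2$, and raising $z$ shows that $\nabla\mathcal H$ has slope at least $\kappa_2\tau=\sigma$.

Now take a $\delta$-solution with multiplier $\lambda$. Fairness gives $z\ge1/4$, so lowering $z$ is a feasible direction. Thus $\kappa_1-\lambda\sigma\le\delta$, and $\lambda\ge\kappa_1/(2\sigma)$. Varying $x$ alone shows that $\nabla\Phi(x)$ has slope at most

$$\frac{\delta}{\lambda\kappa_2}\le\frac{2\sigma\delta}{\kappa_1\kappa_2}<\frac{2^{-11}}{\sqrt{NM}}.$$

Hence $x$ is deep. □

### A Hidden Route in a Known Set

The first construction hides one location in each of $N$ layers. If each location simply pointed to the next, an algorithm could guess a few locations and follow the route from all of them in parallel. To prevent this, each address is shared among all earlier layers. The difficulty is to do so without creating stationary points that are not deep.

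**Proposition 1.** *Let $N=256(R+1)$ and $M\ge2^{12}(T+1)$. There is a finite family of $(N,M)$-landscapes, with a common set $X$ and $K=O(N^2M\log M)$, that has the following property. Under any presentation, every $(R,T)$-algorithm in the explicit model outputs a deep point with probability at most $1/4$ on some member.*

*Proof.* **Construction.** A *key* is an element of $\mathbb Z_M^N$. A *route* is a sequence $s=(s_1,\dots,s_N)$ of keys. Its *address* in layer $i$ is

$$a_i(s)=\sum_{n<i}s_n(i)\in\mathbb Z_M.$$

Let $D=\lceil144N\ln M\rceil$. Choose a map $\chi$ from keys to words in $[4]^D$ such that the words of distinct keys agree in at most $D/3$ positions. Such a map exists: by Hoeffding's inequality, a random pair of words fails with probability at most $e^{-D/72}$, and there are fewer than $M^{2N}$ pairs.

Index coordinates by $(i,a,d,e)\in[N]\times\mathbb Z_M\times[D]\times[4]$, so $K=4DNM$. Define

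$$v(s)_{i,a,d,e}=\begin{cases}0&a\ne a_i(s),\\1&a=a_i(s)\text{ and }e=\chi_d(s_i),\\ \frac12&\text{otherwise.}\end{cases}$$

Let $X$ be the convex hull of all the $v(s)$. For a secret route $s^*$, let $J$ be the set of coordinates where $v(s^*)$ equals $1$. Each layer contains $D$ elements of $J$, so $|\Phi|\le1/(4M)$.

**Slope.** Write $x=\mathbb E_{s\sim\mu}v(s)$. If $\mu(s^*)\ge1/2$, then $x_j\ge1/2$ on $J$. In that case $\Phi(x)\le-1/(16M)$, so $x$ is deep.

Otherwise, let $i(s)$ be the first index at which $s$ differs from $s^*$, with $i(s^*)=N+1$. Let $m\le N$ be least with $\mu\{i(s)\le m\}\ge1/2$. For each $i\le m$, more than half of the mass has $i(s)\ge i$, and hence has the correct address in layer $i$. So $x_j\ge1/4$ and $u_j(x)=1$ for every $j\in J$ in layers $1,\dots,m$.

We repair each route $s$ with $i:=i(s)\le m$. Let $i'>i$ be the next layer in which its key or its address differs from that of $s^*$. Define $\tilde s$ by

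$$\tilde s_i=s_i^*,\qquad\tilde s_{i'}=s_{i'}+s_i-s_i^*,$$

leaving all other keys unchanged. If there is no such $i'$, make only the first change.

The vectors $v(s)$ and $v(\tilde s)$ differ only in layers $i$ and $i'$. Between those layers, both routes have the correct keys and addresses. After $i'$, they have the same keys and the same sums of earlier keys. Counting the two changed layers gives

$$|v(\tilde s)-v(s)|^2\le D/2+7D/2=4D.$$

In layer $i$, at least $2D/3$ coordinates of $J$ rise from $1/2$ to $1$, and none falls. In layer $i'$, the repaired route has the correct address, so its coordinates in $J$ are at least $1/2$. At most $D/3$ of these were equal to $1$ before the repair. Since $0\le u_j\le1$,

$$u(x)\cdot(v(\tilde s)-v(s))\ge D/3-D/6=D/6 .$$

Let $y\in X$ result from making all these repairs in the mixture. Then $\|y-x\|\le1/\sqrt{NM}$, and Equation (2) gives $\langle\nabla\Phi(x),x-y\rangle\ge1/(48NM)$. The slope is at least $1/(48\sqrt{NM})$.

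**Information.** Draw $s^*$ uniformly and fix the algorithm's random choices. Treat its output as one more deployment in one more round, and put $T'=T+1$. Each coordinate $(i,a,d,e)$ of $x$ is at most $\mu\{a_i(s)=a\}$. A deployment therefore probes at most eight addresses in each layer.

All layers start *closed*. To *open* a layer is to disclose its true address and key. After each round, open the first layer that was closed at the start of that round. Also open every other closed layer whose true address was probed, and call those layers *lucky*. These disclosures determine all responses.

Condition on the disclosures before some round. Let $U_i$ be the set of addresses already probed in layer $i$, and let $n$ be the first closed layer. The secret is uniform among routes that match the open layers and have $a_i\notin U_i$ in every closed layer $i$.

For a closed layer $i>n$, the undisclosed entry $s_n^*(i)$ shifts $a_i(s^*)$ and affects no other address. Hence $a_i(s^*)$ is uniform outside $U_i$. If the round has $t$ deployments, layer $i$ becomes lucky with probability at most $8t/(M-8T')$.

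Summing over rounds and layers, the expected number of lucky layers is at most $8NT'/(M-8T')\le N/511$. A layer contributes at most $1/(4NM)$ to $|\Phi|$, and contributes nothing unless its true address is probed. A deep output therefore requires $N/32$ open layers. At most $R+1\le N/64$ open layers are not lucky.

By Markov's inequality, the output is deep with probability at most $64/511<1/4$. Averaging over the algorithm's random choices completes the proof. □

### A Set That Convex Programs Cannot Survey

In the second construction, the policies that probe many coordinates are themselves hidden. Probing one block of coordinates reveals the signs needed to find the next block with a call. We surround the chain of useful policies with shrinking balls so that no call can skip ahead.

**Proposition 2.** *Let $N=256(R+1)$ and $M,Q\ge1$. There is a finite family of $(N,M)$-landscapes, with a common $K=O(N^6MT\log(NTQ))$, that has the following property. Under any presentation, every $(R,T)$-algorithm with $Q$ calls outputs a deep point with probability at most $1/4$ on some member.*

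*Proof.* **Construction.** Set

$$\theta=\frac1{8(Q+T+1)},\qquad\beta_1=\sqrt{2\ln(N/\theta)},\qquad\beta_2=(1+8N\sqrt T)\beta_1 .$$

Let $D$ be the least integer with

$$(\sqrt{2N}+\max\psi'')\,N\beta_2\le\sqrt D/512.\tag{4}$$

Divide $ND$ indices into $N$ blocks of size $D$. Draw independent uniform sign vectors $r_1,s_1,\dots,r_N,s_N\in\{\pm1\}^D$. With $\mathbb B$ the Euclidean unit ball of $\mathbb R^{ND}$, define

$$p^n=(r_1,\dots,r_n,0,\dots,0),\qquad q^n=(s_1,\dots,s_{n-1},0,\dots,0),$$

$$Y_n=\big(p^n+(N-n)\beta_1\mathbb B\big)\times\big(q^n+(N-n)\beta_2\mathbb B\big),\qquad Y_{\le n}=\operatorname{conv}\bigcup_{i\le n}Y_i .$$

Let $\pi(p,q)=(q/16+p/2,\ q/16-p/2)$, padded with zeros to $K=2NDM$ coordinates. Put

$$X_n=\pi\big(Y_{\le n}\cap[-1,1]^{2ND}\big),\qquad X=X_N .$$

Each index has two coordinates under $\pi$. Place both in $J$ when the index's $s$-sign is $+1$. Then $|\Phi|\le1/M$.

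Call the signs *balanced* if every $s_i$ has at least $D/4$ positive entries. This fails with probability at most $Ne^{-D/8}\le1/8$. Our family consists of the balanced outcomes.

**Slope.** Put $v_n=\pi(p^n,q^n)\in X$. Every $x\in X$ lies within Euclidean distance $N\beta_2$ of a mixture $\bar x=\sum_n\mu_nv_n$. Since $|u|\le\sqrt{2ND}$, Equation (4) gives

$$K|\Phi(x)-\Phi(\bar x)|\le D/512.\tag{5}$$

For an index in block $i$ with $s$-sign $+1$, the two coordinates of $\bar x$ are

$$\tfrac1{16}\mu\{n>i\}\pm\tfrac12\mu\{n\ge i\}.$$

Call these the upper and lower coordinates. The lower one is nonpositive, so it has weight zero in $u(\bar x)$.

If $\mu_N\ge3/4$, all upper coordinates are at least $3/8$. Balance gives $K\Phi(\bar x)\le-ND/32$, and $x$ is deep by Equation (5).

Otherwise, let $m<N$ be least with $\mu\{n\le m\}\ge1/4$. Upper coordinates in blocks $1,\dots,m$ have weight one. Obtain $y\in X$ from $\bar x$ by replacing $v_n$ with $v_{n+1}$ for every $n\le m$.

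Such a replacement raises the upper coordinates of block $n$ by $1/16$ and lowers no upper coordinate. Its squared Euclidean length is at most $D$. Hence $u(\bar x)\cdot(y-\bar x)\ge D/256$ and $|y-\bar x|\le\sqrt D$. By Equation (4),

$$u(x)\cdot(y-x)\ge\frac D{256}-(\max\psi''+\sqrt{2N})\,N\beta_2\sqrt D\ge\frac D{512},$$

and $|y-x|\le2\sqrt D$. The slope is at least $2^{-10}\sqrt{D/K}\ge2^{-11}/\sqrt{NM}$.

For $x\in X_{R+1}$, we may take $\bar x$ to vanish after block $R+1$. Equation (5) then gives $|\Phi(x)|\le(R+1)/(NM)=1/(256M)$. No point of $X_{R+1}$ is deep.

**Simulation.** Fix the algorithm's random choices and draw the signs without conditioning on balance. *Stage $n$* consists of round $n$ and the calls made since the previous round. Stage $R+1$ consists of the final calls and the output.

In stage $n$, simulate the algorithm with $X_n$ in place of $X$. Deployments outside the corresponding policy set are refused, and the others are answered truthfully.

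An index has a probed coordinate only if its $p$-entry has magnitude at least $1/8$. In $Y_{\le n}$, the part of $p$ beyond block $n$ has length at most $N\beta_1$. An accepted deployment in stage $n$ therefore probes at most $64N^2\beta_1^2$ indices beyond block $n$.

At the start of stage $n$, disclose $r_1,\dots,r_n$, $s_1,\dots,s_{n-1}$, and the $s$-signs of all previously probed indices. These data determine $Y_{\le n}$ and every request of the stage. Conditional on them, the undisclosed signs are independent and uniform. At most $64N^2\beta_1^2T$ of the $s$-signs in blocks $n,\dots,N$ have been disclosed.

**Claim.** *Condition on these data. If a fixed convex set $Z$ misses $Y_{\le n}$, then it meets $Y_{\le N}$ with probability at most $\theta$.*

Suppose it does so on an event $G$ of probability greater than $\theta$. For each of the finitely many outcomes in $G$, choose a point

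$$(1-t)y_0+ty_1\in Z,\qquad y_0\in Y_{\le n},\quad y_1\in\operatorname{conv}\bigcup_{i>n}Y_i,\quad t\in(0,1].$$

Average these points with weights proportional to the outcome's probability divided by $t$. The average lies in $Z$. It is also a convex combination of $\mathbb E[y_1\mid G]$ and points of $Y_{\le n}$. We obtain a contradiction by showing that $\mathbb E[y_1\mid G]\in Y_n$.

Write $y_1=(p,q)$ and fix a Euclidean unit vector $e$. Then

$$e\cdot(p-p^n)\le\max_{i>n}W_i+(N-n-1)\beta_1,\qquad W_i=e\cdot(p^i-p^n).$$

Each $W_i$ is a sum of independent signs whose coefficient vector has length at most one. By Jensen's inequality,

$$\exp\Big(\beta_1\,\mathbb E\big[\max_iW_i\mid G\big]\Big)\le\frac N\theta\exp(\beta_1^2/2)=\exp(\beta_1^2).$$

Since $e$ was arbitrary, $|\mathbb E[p\mid G]-p^n|\le(N-n)\beta_1$.

The same argument applies to $q$. The disclosed signs add at most $8N\beta_1\sqrt T$ to each sum, by Cauchy–Schwarz, so $|\mathbb E[q\mid G]-q^n|\le(N-n)\beta_2$. This proves the claim.

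**Comparison with the real run.** Associate a convex set $\mathcal C$ of policies with each simulated request.

- For a call with simulated answer $\ell_0$, take $\{F<F(\ell_0)\}\cup\{F\le F(\ell_0),\ \|\ell\|<\|\ell_0\|\}$.
- For a call reported infeasible, take $\{F<\infty\}$.
- For a deployment or output outside the simulated policy set, take that single point.

The first set is convex because each part is convex, and a proper convex combination of points from the two parts lies in the first part. In every case $\mathcal C$ misses the simulated policy set. The real answer can differ only if $\mathcal C$ meets $\mathcal A$. Apply the claim to

$$Z=\{(p,q)\in[-1,1]^{2ND}:\ \Gamma(\pi(p,q),z)\in\mathcal C\text{ for some }z\in[0,1]\}.$$

There are at most $Q+T+1$ requests. With probability at least $7/8$, the two runs agree and the output either lies outside $\mathcal A$ or has $x\in X_{R+1}$. A deep output thus has probability at most $1/8$, and at most $1/7$ conditional on balance. Averaging gives the required member of the family. □

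### Proofs of the Lower Bounds

Throughout, take $N=256(R+1)$ and let $c$ be sufficiently small.

*Proof of Theorem 1(a).* For fairness, take $M=2^{12}(T+1)$. Then $NM\le2^{22}RT\le c_1/\sigma^2$. Apply Proposition 1 and Lemma 5(a).

For a $\delta$-solution, take $M=\max\{2^{12}(T+1),\lceil4/\sigma\rceil\}$. Since $R\le\sqrt{RT}$,

$$NM\le2^{22}(RT+R/\sigma)\le2^{22}(c+\sqrt c)/(\sigma\delta)^2\le c_1/(\sigma\delta)^2 .$$

Apply Proposition 1 and Lemma 5(b). □

*Proof of Theorem 2(a).* If $R\le2c/\sigma^2$, take $M=1$ and apply Proposition 2 and Lemma 5(a). This rules out finding a fair policy, and hence a $\delta$-solution.

In the remaining case, $R\le2c/(\sigma\delta^2)$. Take $M=\lceil4/\sigma\rceil$, so that $NM\le5120c/(\sigma\delta)^2$. Apply Proposition 2 and Lemma 5(b). □

In both proofs the number of groups is $12K$, which gives the stated sizes.

## Special Case: Concave Participation Rates

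Raab et al. single out concave curves as a simpler case. Concavity alone does not improve either rate in $\delta$.

**Proposition 3.** *There is an absolute $c'>0$ with the following property, even for instances that have only two distinct participation curves, both concave, and in which every policy is fair. Finding a $\delta$-solution is impossible in the explicit model if $RT\le c'/\delta^2$. It is impossible in the oracle model, for any $T$ and $Q$, if $R\le c'/\delta^2$.*

*Proof.* Let $F_0(t)=t$ on $[0,\frac12]$ and $F_0(t)=1-1/(4t)$ on $[\frac12,1]$. Let

$$F_1(t)=F_0(t)+\kappa\,\psi(8t-6)/t,$$

where the added term is zero for $t\le3/4$. On $[\frac12,1]$ we have $F_0'\ge1/4$ and $F_0''\le-1/2$. For a small absolute $\kappa>0$, both functions are therefore concave with positive derivative. For a small absolute $\vartheta>0$, the curves $\ell\mapsto\vartheta F_i(-\ell)$ satisfy Assumption 1.

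Give coordinate $j$ two groups, with losses $-\frac34-\frac{x_j}8$ and $-\frac34+\frac{x_j}8$. The first uses $F_1$ when $j\in J$, and all other groups use $F_0$. With $\varepsilon=1$, this presents the landscape, every policy is fair, and

$$\mathcal L=-\frac\vartheta2+\frac{\vartheta\kappa}2\Phi(x).$$

Since $|\mathcal H|\ge3/4$, a $\delta$-solution has $\lambda\le4\delta/3$. Its loss gradient therefore has slope at most $3\delta$. Its $x$ must be deep once $NM\delta^2$ is below a small absolute constant. Apply Proposition 1 with $M=2^{12}(T+1)$, and Proposition 2 with $M=1$. □

These sets $\mathcal A$ are not Pareto-closed, which Raab et al. additionally assume in their special case. Under that assumption the first-order task is trivial: the policy $\ell=0$ is achievable and fair, and $\nabla\mathcal L(0)=0$.

## Conclusion

Under smooth responses and quantitative invexity, we have replaced the asymptotic guarantee for fair participation with matching upper and lower bounds. When the achievable set is known and computation is free, the best attainable stationarity error scales as $1/(\sigma\sqrt{RT})$. When the set is available only through convex programs, standard local steps are already optimal.

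Our lower bounds use many groups and complicated achievable sets. The optimal rates remain open for a fixed number of groups, and for mixtures of a short list of classifiers.

## Ethical Statement

These are worst-case results. The hard participation curves are not analytic, so the lower bounds do not cover a firm that knows its users follow a parametric model such as a logistic curve. They should not be used to excuse slow progress toward fairness in a particular application.

The upper bounds assume exact observations and guarantee fairness only for the final policy. In particular, the survey may deploy very unfair policies. A stationary policy also need not be a local minimum, and equal participation need not mean high participation.
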